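# How Many Generations Does a Rule Library Need? Tight Bounds for Reward-Maximizing Writers

Claude

*Autonomous unpublished manuscript*

## Abstract

A library of heuristics can be grown in generations. In each one a writer model is trained on many prompts, and its most useful rules are kept. Prompts run in parallel and generations do not, so we ask how far prompts, each with its own reward, can replace generations. We study $N$ goals with binary verdicts, polynomially many prompts and an idealized writer that maximizes each reward over an unknown family of rules. Our rates are worst-case over the family and the library size, and tight up to logarithmic factors. With an exact writer, $T$ generations secure a fraction $\min\{1,T^{3/2}/\sqrt N\}$ of the best library's value. Random weights on the goals achieve this, and no reward computed from one rule's verdicts does better. A constant fraction therefore takes $N^{1/3}$ generations. If the writer maximizes weighted rewards only within a factor $1-\varepsilon$, with $\varepsilon\le 1/8$, it takes $N^{1/3}+\varepsilon^2N$. For a writer trained to a fixed error $\varepsilon\in(0,1/2]$ on the Shapley credit, with groups of at most $n$ rules and any nonnegative goal weights, the fraction is $\min\{1,\sqrt{nT/N}\}$.

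## 1 Introduction

A system that faces many goals often keeps several heuristics and runs whichever suits the goal at hand. Choosing $K$ of them to meet the most goals is the maximum coverage problem. Adding the most useful heuristic $K$ times keeps $1-1/e$ of the optimum (Nemhauser et al., 1978). When heuristics are programs, however, nobody has a list of them, and each greedy step is a new search or training run.

RuleForge (Anonymous, 2027) takes larger steps. It admits 24 rules in three generations, prompting its writer separately for missed goals and splitting each group's gain by Shapley values. Its ablations compare two scopes for the reward, the goal in the prompt and every goal. Its analysis bounds what one admission keeps of one group's gain. It does not compare the final library with the best one.

How much can many prompts do in one generation? The two scopes fail in opposite ways. If every prompt rewards every goal, all prompts can return the same rule. If each rewards only its own goal, each can return a rule that meets nothing else. Between them lie many other designs, since each prompt could have any reward of its own. A good design might make both the split and the later generations unnecessary.

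We determine what the best design achieves (Table 1). Random goal weights reduce the worst-case number of generations from $N$ to about $N^{1/3}$. No per-sample reward reduces it further, and the saving is lost when the writer has a fixed error. We make three contributions.

- An algorithm that gives each prompt random goal weights, with a guarantee for every number of generations (Proposition 1).
- Matching lower bounds. For an exact writer they cover every function of a rule's verdicts, including nonlinear and nonmonotone ones (Proposition 2 and Theorem 1).
- The exchange rate between group size and generations. At a fixed positive training error, a Shapley group of $n$ rules is worth $n$ generations in the worst case, up to logarithmic factors (Theorem 2).

**Table 1:** Best worst-case guarantees with polynomially many prompts, up to logarithmic factors. Guarantees are capped at 1.

| Reward | Writer | Guarantee after $T$ generations | Generations for a constant |
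|---|---|---|---|
| Any per-sample reward | exact | $T^{3/2}/\sqrt N$ | $N^{1/3}$ |
| Weighted per-sample reward | error $\varepsilon\le 1/8$ | $\sqrt{T/N}\min\{T,1/\varepsilon\}$ | $N^{1/3}+\varepsilon^2N$ |
| Weighted Shapley credit, groups of at most $n$ | fixed error in $(0,1/2]$ | $\sqrt{nT/N}$ | $\lceil N/n\rceil$ |

## 2 Problem statement

Let $G$ be the $N$ goals that the starting library misses. We identify a *rule* $r$ with the set of goals it meets. The writer can produce the rules of a nonempty family $\mathcal R\subseteq 2^G$. The value of a library $L$ and the optimum for a size $1\le K\le N$ are

$$F(L)=\Big|\bigcup_{r\in L}r\Big|,\qquad \mathrm{OPT}=\max_{L\subseteq\mathcal R,\ |L|\le K}F(L).$$

The *gain* of a rule is the number of its goals that the current library misses.

**Generations.** A *method* knows $N$ and $K$ but not $\mathcal R$. In each of $T$ generations it issues at most $P$ prompts at once. A prompt carries a *per-sample reward* $f:2^G\to\mathbb R$, which may depend on all earlier generations and on random bits. The writer answers each prompt with a rule of $\mathcal R$, and the method sees all of that rule's verdicts. At the end it keeps at most $K$ of the answers.

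**Writers.** An *exact* writer returns a maximizer of $f$ over $\mathcal R$. A reward is *weighted* if it has the form $w(r)=\sum_{g\in r}w_g$ with $w\ge0$. Both scopes above are weighted rewards. An *$\varepsilon$-accurate* writer answers a weighted reward with any rule that earns at least $1-\varepsilon$ times the maximum. Its choice may depend on all prompts issued so far. The method knows $\varepsilon$, and we read $1/0$ as $\infty$.

**Guarantees.** A method *guarantees* $\rho$ if $\mathbb E F(L)\ge\rho\,\mathrm{OPT}$ for every family and every allowed writer. The *best worst-case guarantee* is the minimum over $K$ of the best guarantee for that $K$. Throughout, $c$ and $c'$ denote positive absolute constants, and $\ell=\ln(6PN^3)$.

## 3 Random scopes

Algorithm 1 has a tolerance $\delta\in(0,1/8]$ and a sampling rate $x\in(0,1]$. It uses at most $5N+1$ weighted prompts per generation.

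**Algorithm 1** Greedy admission with random scopes.

1. Start with $L=\emptyset$. In generation 1, also issue one *single-goal prompt* per goal, with weight 1 on that goal and 0 elsewhere.
2. For generations $t=1,\dots,T$:
   - Let $U$ be the goals $L$ misses. Issue the *plain prompt*, with weight 1 on $U$ and 0 elsewhere, and $4N$ random prompts (Step 1).
   - Let $\hat d$ be the gain of the plain prompt's answer. If $x\hat d<1$, leave the loop.
   - Admit answers with threshold $(1-3\delta)\lfloor x\hat d\rfloor$ (Step 2). If $|L|=K$, leave the loop.
3. While $|L|<K$ and some single-goal answer has positive gain, add it. Return $L$.

**Step 1, drawing a scope.** A random prompt rewards $w(r\cap U)$, where

$$w_g=\xi_g(1+\delta\zeta_g).\tag{1}$$

Here $\xi_g$ is 1 with probability $x$ and 0 otherwise, and $\zeta_g$ has density $2\sin^2(\pi z)$ on $[0,1]$. These variables are independent across goals and prompts.

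**Step 2, admission.** The answer of largest current gain among the plain and random prompts joins the library. This repeats until the library is full or every gain is below the threshold.

**Why random weights.** Suppose admission stops after newly meeting a set $H$ of goals. Then a constant share of random prompts owe part of their best reward to $H$. Raising the weights on $H$ by about $1/\sqrt{x|H|}$ barely changes their distribution, yet it raises those rewards. So the best reward often exceeds the best reward without $H$ by about that fraction. Every generation thus either meets many goals or lowers the best remaining reward, and the second outcome can happen only so often.

**Proposition 1.** *Let the writer be $\varepsilon$-accurate with $\varepsilon\le\delta\le1/8$. Each statement holds with probability at least $1-N(2/3)^N$.*

*(a) If $x=1$ and*
$$T\ge c'\big(\delta^{-4/3}N^{1/3}\ln^{2/3}(3N)+\delta^{-4}\varepsilon^2N\big),$$
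*then $F(L)\ge(1-1/e-4\delta)\,\mathrm{OPT}$.*

*(b) For every $T$, with $\delta=1/8$ and a rate $x$ that depends only on $N$, $T$ and $\varepsilon$,*
$$F(L)\ge c\min\Big\{1,\ \sqrt{\tfrac TN}\,\min\Big\{\tfrac{T}{\ln(3N)},\tfrac1\varepsilon\Big\}\Big\}\,\mathrm{OPT}.$$

## 4 Lower bounds and group credit

**No per-sample reward does much better than random scopes.** The hard family hides a perfect library behind $T$ layers of decoys. A decoy meets any subset of its layer's core and a few further goals of its choice. Those few goals let a decoy outscore the hidden rules under any reward fixed in advance. The answers then differ from prompt to prompt, but together they contain only one new core per generation.

**Proposition 2.** *Let $3\le K\le N$.*

*(a) With arbitrary per-sample rewards and an exact writer, no method guarantees more than*
$$\frac{3T}{K}+\frac{4KT^2\ell}{N}.$$

*(b) With weighted rewards and an $\varepsilon$-accurate writer, $0<\varepsilon<1$, no method guarantees more than*
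$$\frac{T}{K}+\frac{28K\ell}{\varepsilon^2N}.$$

For $K\le(N/\ell)^{1/3}$, part (a) caps the guarantee at $7T/K$. Admitting one rule per generation is then optimal up to a constant. The two propositions together give the main result.

**Theorem 1.** *Let $0\le\varepsilon\le1/8$, $P\ge5N+1$ and $\rho_0=\sqrt{T/N}\min\{T,1/\varepsilon\}$. With weighted rewards and an $\varepsilon$-accurate writer, the best worst-case guarantee $\rho^*$ satisfies*
$$c\min\{1,\rho_0/\ln(3N)\}\ \le\ \rho^*\ \le\ 59\sqrt\ell\,\rho_0 .$$
*For $\varepsilon=0$ the same bounds hold when arbitrary per-sample rewards are allowed.*

For polynomial $P$, a constant guarantee thus takes $\widetilde\Theta(N^{1/3}+\varepsilon^2N)$ generations. The full saving requires an error of about $N^{-1/3}$ or less.

**At a fixed error, group size and generations are interchangeable.** A *Shapley prompt* carries weights $w\ge0$ and a group size $n$. The credit divides $w_g$ equally among the rules of the group that meet $g$. Let the writer be a distribution $\nu$ on $\mathcal R$ that meets $g$ with probability $p_g$, and set

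$$a_g=w_g\sum_{k=0}^{n-1}(1-p_g)^k,\qquad J=\sum_g a_gp_g=\sum_g w_g\big(1-(1-p_g)^n\big).\tag{2}$$

Among $n-1$ samples from $\nu$, a rule $r$ has expected credit $a(r)/n$, and the writer's mean credit is $J/n$. We call $\nu$ *$\varepsilon$-stationary* if $J\ge(1-\varepsilon)\max_{r\in\mathcal R}a(r)$. The writer answers a Shapley prompt with any such $\nu$. The method sees $\nu$ and may keep any rules in its support.

**Theorem 2.** *Let the writer be $\varepsilon$-stationary with $0<\varepsilon\le1/2$, and let groups have at most $n$ rules.*

*(a) If $nT\le K$, one Shapley prompt per generation, with weight 1 on every missed goal, guarantees $1-(1+(1-\varepsilon)n/K)^{-T}$.*

*(b) If $3\le K\le N$, no method with Shapley prompts guarantees more than*
$$\frac{c'}{\varepsilon^2}\Big(\frac{nT\ln^2(2n)}{K}+\frac{K\ell}{N}\Big).$$

*(c) For fixed $\varepsilon$ and polynomial $P\ge N+1$, the best worst-case guarantee is $\widetilde\Theta(\min\{1,\sqrt{nT/N}\})$.*

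Take $n=K=\lfloor(N/\ell)^{1/3}\rfloor\ge3$. One Shapley prompt in one generation then guarantees at least $1/3$. Per-sample rewards guarantee at most $7T/K$, even with an exact writer and $P$ prompts per generation. In this model the split does something that no choice of scope can.

**The split moves sequential work into training.** Suppose training sees $\mathcal R$ only through $P$ samples per update from policies proportional to $e^{f(r)}$ on $\mathcal R$, with $f$ computed from the samples of earlier updates. Such a sample is the exact answer to $f$ plus independent Gumbel noise on each subset of $G$. Proposition 2(a) therefore applies with $T$ the number of updates. Whatever the credit, a constant worst-case guarantee from the sampled rules needs $\Omega((N/\ell)^{1/3})$ updates.

## 5 Related work

**Rewards for building sets.** Hydra adds solvers to a portfolio by their marginal value (Xu et al., 2010), and TestDecision rewards tests in the same way (Wang et al., 2026). The weights in Equation 2 are those of MaxRL and TailRL (Tajwar et al., 2026; Ramasubramanian et al., 2026), which RuleForge sums over goals. Bahlous-Boldi et al. (2026) find in a maze task that a policy conditioned on random reward weights trails a set-level reward. Our results give a worst-case counterpart of that finding. Theorem 2(a) follows the valid-utility argument of Vetta (2002), and we include it for comparison.

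**Coverage in few rounds.** Sampling the sets of large gain and pruning the rest is the standard way to shorten the greedy algorithm (Kumar et al., 2013; Assadi & Khanna, 2018). At fixed accuracy, Chakrabarti et al. (2024) need $O(\log|\mathcal R|)$ rounds of such sampling, which an exact writer can supply. Value-query algorithms take a similar number of rounds and need the list of sets (Balkanski et al., 2019). Both $K$ and $\log|\mathcal R|$ can exceed $\sqrt N$ at once. Proposition 1 needs $\widetilde O(N^{1/3})$ exact rounds for every $K$ and every family. We know of no earlier tight bound for coverage with a maximization oracle.

**Parallel oracle calls.** Klein & Young (2015) bound the total number of optimization calls for packing and covering programs. Parallel boosting also queries random reweightings and changes measure (Lyu et al., 2024; da Cunha et al., 2024), for an oracle that promises only a fixed advantage. Random smoothing saves rounds in convex optimization (Duchi et al., 2012). Hiding one random layer per round goes back to Karp et al. (1988) and Nemirovski (1994), who obtain cube-root lower bounds for other problems. We borrow that scheme, and Lemma 3 uses the induction of Maurey (1991).

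## 6 Limitations and conclusion

The writer is idealized, and rewards see a rule's verdicts but not its text. Scores on a grid of $D$ equal steps reduce to $DN$ binary goals, but we do not treat general graded scores or held-out goals. The hard families are exponentially large and are not derived from a scheduling problem. The constants in Theorem 1 are too large to say anything at RuleForge's 720 training goals, and we report no experiments. The best guarantee at every fixed $K$ remains open, as does the value of groups when the error tends to zero.

We asked how far prompts can replace generations. With an exact writer they reduce the worst case to about $N^{1/3}$ generations and no further. With weighted rewards and a fixed error they save at most logarithmic factors, while Shapley groups save a factor of about the group size.

## Guide to the appendix

Appendix A analyzes Algorithm 1. Appendix B proves Proposition 2 and Theorem 1, and Appendix C proves Theorem 2.

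## A Proofs for Section 3

**The potential.** For $U\subseteq G$ and $w$ drawn from Equation 1, let

$$V_U(w)=\max_{r\in\mathcal R}w(r\cap U),\qquad \Phi(U)=\mathbb E\ln\max\{1,2V_U(w)\}.$$

The potential $\Phi$ is monotone in $U$ and lies in $[0,\ln(3N)]$.

Fix a generation with missed goals $U$. Let $d=\max_r|r\cap U|$ and $m=\lfloor xd\rfloor$. Then $(1-\varepsilon)d\le\hat d\le d$. Each rule of an optimal library gains at most $d$, so from the start of this generation onward

$$\mathrm{OPT}-F(L)\le Kd.\tag{3}$$

Call the generation *open* if it takes neither exit from the loop, and let $H_t$ be the goals it newly meets. An open generation has $m\ge1$. Its first admitted rule gains at least $\hat d$, so $x|H_t|\ge1$.

For $H\subseteq U$, say that $w$ is *tied to $H$* if $V_U(w)\ge m$ and some $r\in\mathcal R$ has

$$w(r\cap U)\ge(1-\varepsilon)V_U(w)\quad\text{and}\quad w(r\cap H)\ge\delta V_U(w).$$

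**Lemma 1.** *With probability at least $1-N(2/3)^N$, in every open generation a fresh $w$ is tied to $H_t$ with probability at least $1/4$.*

*Proof.* Condition on the earlier generations, and call $w$ *low* if $V_U(w)<m$. A rule of gain $d$ shows that $V_U(w)$ is at least a binomial variable with parameters $d$ and $x$. Such a variable is at least $\lfloor xd\rfloor$ with probability at least $1/2$ (Kaas & Buhrman, 1980). So $w$ is low with probability at most $1/2$.

Suppose the generation is open. Take one of its random prompts $w$ that is not low, with answer $r$. After admission the gain of $r$ is below $(1-3\delta)m$, so

$$w\big(r\cap(U\setminus H_t)\big)\le(1+\delta)(1-3\delta)m\le(1-2\delta)V_U(w).$$

Also $w(r\cap U)\ge(1-\varepsilon)V_U(w)\ge(1-\delta)V_U(w)$. Subtracting shows that $w$ is tied to $H_t$. Thus all $4N$ prompts are low or tied to $H_t$.

Fix a set $H$ to which a fresh $w$ is tied with probability below $1/4$. All $4N$ prompts are low or tied to $H$ with probability at most $(3/4)^{4N}$. This event does not involve the writer. A union bound over $H$ gives $2^N(3/4)^{4N}\le(2/3)^N$. Each open generation meets a new goal, so only the first $N$ generations can be open, and a union bound over them finishes the proof. ∎

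**Lemma 2.** *Let $m\ge1$, $B\ge1$ and $\beta=\delta^2/(60\sqrt B)$. Suppose that $\varepsilon\le\beta$, that $x|H|\le B$ and that $w$ is tied to $H$ with probability at least $1/4$. Then $\Phi(U)-\Phi(U\setminus H)\ge\beta/9$.*

*Proof.* Let $\sigma=1/(26\sqrt B)$, and obtain $w'$ from $w$ by adding $\sigma$ to $\zeta_g$ for every $g\in H$ with $\xi_g=1$.

We first compare the laws of $w$ and $w'$. The square root of the density of $\zeta_g$ is $s(z)=\sqrt2\sin(\pi z)$ on $[0,1]$ and zero elsewhere. It is absolutely continuous with $\int s'^2=\pi^2$, so

$$\int\big(s(z)-s(z-\sigma)\big)^2dz\le\pi^2\sigma^2.$$

This squared Hellinger distance is subadditive over independent coordinates, and its square root bounds total variation. Given $\xi$, the total variation is therefore at most $\pi\sigma(\sum_{g\in H}\xi_g)^{1/2}$. By Jensen's inequality the two laws differ by at most $\pi\sigma\sqrt{x|H|}\le\pi/26<1/8$.

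Let $w$ be tied to $H$ through $r$. Weights are at most $9/8$, so $r\cap H$ has at least $\frac89\delta V_U(w)$ goals of positive weight. Each rises by $\delta\sigma$, and $\frac89\delta^2\sigma\ge2\beta$. Hence

$$V_U(w')\ge(1-\varepsilon+2\beta)V_U(w)\ge(1+\beta)V_U(w).$$

Moreover $V_U(w)\ge1$ and $V_U(w)\ge V_{U\setminus H}(w)=V_{U\setminus H}(w')$. So $w'$ lies in

$$\mathcal E=\{v:\ V_U(v)\ge1\ \text{ and }\ V_U(v)\ge(1+\beta)V_{U\setminus H}(v)\}$$

with probability at least $1/4$, and $w$ lies in $\mathcal E$ with probability at least $1/8$.

On $\mathcal E$ we have $2V_U\ge(1+\beta)\max\{1,2V_{U\setminus H}\}$, and everywhere $V_U\ge V_{U\setminus H}$. The potential therefore falls by at least $\frac18\ln(1+\beta)\ge\beta/9$. ∎

**Proof of Proposition 1.** Work on the event of Lemma 1, and define $B$ by

$$\sqrt B=\max\Big\{1,\ \min\Big\{\frac{\delta^2T}{1080\ln(3N)},\ \frac{\delta^2}{60\varepsilon}\Big\}\Big\}.$$

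We claim that if all $T$ generations are open, then

$$F(L)\ge TB/(2x).\tag{4}$$

For $B=1$ this follows from $x|H_t|\ge1$. For $B>1$ we have $\varepsilon\le\beta$. By Lemma 2, each generation with $x|H_t|\le B$ lowers $\Phi$ by at least $\delta^2/(540\sqrt B)\ge2\ln(3N)/T$. There are at most $T/2$ such generations, and each of the others meets more than $B/x$ new goals. This proves Equation 4.

For (a), the bound on $T$ gives $TB>2N$ when $c'$ is large enough. By Equation 4 the algorithm takes an exit. If $\hat d<1$, then $\hat d=0$, so $d=0$ and $L$ is optimal. Otherwise it admits $K$ rules in the loop. By Equation 3 each gains at least

$$(1-3\delta)(1-\varepsilon)d\ge(1-4\delta)\,\frac{\mathrm{OPT}-F(L)}{K},$$

where $L$ is the library just before that admission. The final gap is at most $e^{-(1-4\delta)}\mathrm{OPT}\le(1/e+4\delta)\mathrm{OPT}$.

For (b), take $\delta=1/8$ and $x=\min\{1,\sqrt{TB/N}\}$. It suffices to show that the final value $F$ is at least $x\,\mathrm{OPT}/5$. There are three cases.

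- All generations are open. Equation 4 and $TB\ge x^2N$ give $F\ge xN/2$.
- The loop ends with $x\hat d<1$, so $d<8/(7x)$. A single-goal answer meets its goal whenever some rule does. So line 3 either meets every goal that can be met, or ends with $K$ rules that each gained at least one goal. In the second case $F\ge K$, and Equation 3 gives $\mathrm{OPT}\le F+8F/(7x)\le15F/(7x)$.
- The loop fills the library. Each admitted rule gains at least $\frac58\lfloor x\hat d\rfloor\ge\frac5{16}x\hat d\ge xd/4$. Summing with Equation 3 gives $F\ge x(\mathrm{OPT}-F)/4$, so $F\ge x\,\mathrm{OPT}/5$. ∎

## B Proofs of the lower bounds

Let $\mu_p$ be the law of a subset of $G$ that contains each goal independently with probability $p$.

**Lemma 3.** *Let $0<p\le q\le1$. If $|X\setminus Y|\ge j$ for all $X\in\mathcal X$ and $Y\in\mathcal Y$, then $\mu_p(\mathcal X)\,\mu_q(\mathcal Y)\le(p/q)^j$.*

*Proof.* Put $\Lambda=q/p$. We show that nonnegative functions with $u(X)v(Y)\le\Lambda^{|X\setminus Y|}$ for all $X,Y$ satisfy $\mathbb E_{\mu_p}u\cdot\mathbb E_{\mu_q}v\le1$. The lemma is the case $u=\Lambda^j\mathbf 1_{\mathcal X}$ and $v=\mathbf 1_{\mathcal Y}$.

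With one goal, the hypothesis says that $u_1v_0\le\Lambda$ and that the other three products are at most 1. If $v_1\ge v_0$, the product of the means is at most $\max\{u_0,u_1\}\,v_1\le1$. Otherwise rescale $u$ and $v$ inversely so that $v_0=1$, and let $z=\max\{1,u_1\}\le\Lambda$. Then $u_0\le1$ and $v_1\le1/z$, so the product of the means is at most

$$\big(1+p(z-1)\big)\Big(1-q\,\frac{z-1}{z}\Big)\le\exp\big((z-1)(p-q/z)\big)\le1.$$

With more goals, let $u_0,u_1,v_0,v_1$ be the means conditioned on the last coordinate. By induction they satisfy the one-goal hypothesis, where the pair $(u_1,v_0)$ uses $u/\Lambda$ in place of $u$. The one-goal case completes the step. ∎

**Layers.** The *layer* $(C,k)$ is the family of rules $r$ with $|r\setminus C|\le k$. Write $f[C,k]$ for the maximum of $f$ on it.

**Lemma 4.** *(a) Let $X\sim\mu_p$ and $Y\sim\mu_q$ with $0<p\le q$. For every reward $f$ and integers $k,j\ge0$,*
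$$\Pr\big(f[X,k]>f[Y,k+j]\big)\le2(p/q)^{j/2}.$$

*(b) Let $X,Y\sim\mu_p$ with $p>0$, and let $k=bj$ for integers $b\ge2$ and $j\ge1$. For every weighted reward $w$,*
$$\Pr\big((1-2/b)\,w[X,k]>w[Y,k]\big)\le3e^{-j/(2b)}.$$

*Proof.* We use one fact about random variables $Z,Z'$ with finitely many values. If $\Pr(Z\ge z)\Pr(Z'<z)\le\alpha^2$ for all $z$, with $\alpha>0$, then $\Pr(Z>Z')\le2\alpha$. To see this for $\alpha\le1$, take the largest value $z$ of $Z$ with $\Pr(Z\ge z)\ge\alpha$. Then $\Pr(Z>z)<\alpha$ and $\Pr(Z'<z)\le\alpha$, and $Z>Z'$ implies one of these two events.

For (a), if $|X\setminus Y|\le j$, the layer $(X,k)$ lies inside the layer $(Y,k+j)$. So $f[X,k]\ge z>f[Y,k+j]$ forces $|X\setminus Y|>j$. Lemma 3 gives

$$\Pr(f[X,k]\ge z)\,\Pr(f[Y,k+j]<z)\le(p/q)^j,\tag{5}$$

and the fact applies.

For (b), obtain $X'\sim\mu_{p(1-1/b)}$ by deleting each goal of $X$ independently with probability $1/b$. Let $r$ be a best rule of the layer $(X,k)$. Form $r'$ from $r\cap X'$ and the $k-j$ heaviest goals of $r\setminus X$, or all of them if there are fewer. Then $r'$ lies in the layer $(X',k-j)$.

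The part outside $X$ keeps at least $1-1/b$ of its weight. By Markov's inequality, the part inside $X$ keeps at least $1-2/b$ of its weight with probability at least $1/2$ given $X$. Hence

$$\Pr(w[X',k-j]\ge z)\ge\tfrac12\Pr\big((1-2/b)\,w[X,k]\ge z\big).$$

Equation 5 for $X'$ and $Y$ has right side $(1-1/b)^j\le e^{-j/b}$. So the fact applies with $\alpha^2=2e^{-j/b}$. ∎

**Proof of Proposition 2.** Both bounds are trivial unless $T<K$, which we assume.

*The family.* Assign each goal independently and uniformly to one of $K$ sets $S_1,\dots,S_K$. Each $S_i$ has law $\mu_{1/K}$. Independently draw cores $C_t\sim\mu_{p_t}$ for $t=1,\dots,T$. Let $\mathcal R$ be the union of the decoy layers $(C_t,k_t)$ and the planted layers $(S_i,0)$. Then $\mathrm{OPT}=N$.

For (a), take

$$j=\lceil2T\ell\rceil,\qquad p_t=e^{(T+1-t)/T}/K,\qquad k_t=(T+1-t)j.$$

Then $p_t\le e/K<1$ and $k_t\le3T^2\ell$. For (b), take

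$$b=\lceil2/\varepsilon\rceil,\qquad j=\lceil2b\ell\rceil,\qquad p_t=1/K,\qquad k_t=bj\le27\ell/\varepsilon^2.$$

*The writer.* Fix an order on $2^G$ to break ties. In generation $t$, the *ideal answer* to a prompt is the best rule of the first $t$ decoy layers. The writer gives the ideal answer whenever it is allowed, and a true maximizer otherwise.

*The ideal run.* Fix the method's random bits, and consider the run in which all answers are ideal. Its prompts in generation $t$ depend only on $C_1,\dots,C_{t-1}$. They are therefore independent of $C_t$ and of the *later layers*, meaning the decoy layers after $t$ and the planted layers.

Fix such a prompt and one later layer. In (a), the later layer's density is at most $e^{-1/T}p_t$ and its allowance is at most $k_t-j$. By Lemma 4(a), it has a larger best reward than layer $t$ with probability at most $2e^{-j/(2T)}\le2e^{-\ell}$. In (b), we use $1-2/b\ge1-\varepsilon$ and the inclusion of the layer $(S_i,0)$ in the layer $(S_i,bj)$. By Lemma 4(b), layer $t$ falls below $1-\varepsilon$ times the later layer's best reward with probability at most $3e^{-\ell}$.

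There are at most $PT(T+K)\le2PN^2$ such pairs. So with probability at least $1-6PN^2e^{-\ell}=1-1/N$, every ideal answer is allowed, and the real run equals the ideal run.

*The value.* Any $K$ decoys together meet at most $\sum_t|C_t|+Kk_1$ goals. Therefore

$$\mathbb EF(L)\le N\sum_tp_t+Kk_1+1.$$

This is at most $3TN/K+4KT^2\ell$ in (a) and at most $TN/K+28K\ell/\varepsilon^2$ in (b). Some fixed family, with its writer, gives an expected value no larger than this average. ∎

**Proof of Theorem 1.** The left inequality follows from Proposition 1(b), since $N(2/3)^N\le8/9$ for all $N$. For the right one, let $M=\min\{T,1/\varepsilon\}$ and $\lambda=\sqrt\ell\,\rho_0=M\sqrt{T\ell/N}$. We may assume $\lambda<1/3$, which implies $T<N$. Then $K=\lceil T/\lambda\rceil$ satisfies $3\le K\le N$ and $K\le2T/\lambda$. An exact writer is $\varepsilon$-accurate, so Proposition 2 caps the guarantee at

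$$3T/K+28KM^2\ell/N\le3\lambda+56\lambda.$$

For $\varepsilon=0$ this uses only part (a), which allows arbitrary rewards. ∎

## C Proofs for the Shapley credit

We simulate a Shapley prompt with per-sample prompts, by the method of Frank & Wolfe (1956). Let $h_n=\sum_{i\le n}1/i$.

**Lemma 5.** *For any weights and any $0<\varepsilon<1$, at most $64nh_n\ln(2n)/\varepsilon^2+2$ successive prompts to an $(\varepsilon/2)$-accurate writer yield an $\varepsilon$-stationary distribution supported on their answers.*

*Proof.* Let $W=\max_rw(r)$. We may assume $W>0$, since otherwise every distribution is stationary. Define

$$\Psi(\nu)=\sum_gw_g\,\phi(p_g),\qquad \phi(p)=\sum_{i=1}^n\frac{1-(1-p)^i}{i}.$$

Then $a_g=w_g\phi'(p_g)$. Also $\Psi\le h_nJ$, and $\phi(p)\le np$ gives $\Psi\le nW$. Start with all mass on the answer to $w$, so that $\Psi\ge W/2$.

At each step, prompt with the current weights $a$ and receive $r$. If $J\ge(1-\varepsilon/2)a(r)$, then $J\ge(1-\varepsilon)\max_{r'}a(r')$ and we stop. Otherwise consider the mixture that gives probability $\eta$ to $r$ and $1-\eta$ to $\nu$.

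For $g\in r$, mixing multiplies $1-p_g$ by $1-\eta$, so $\phi'(p_g)$ keeps at least a fraction $(1-\eta)^{n-1}$ of its value. For $g\notin r$, mixing multiplies $p_g$ by $1-\eta$. Since $p\phi'(p)=1-(1-p)^n$ is increasing, $\phi'(p_g)$ grows by a factor of at most $1/(1-\eta)$. Hence

$$\frac{d\Psi}{d\eta}\ge(1-\eta)^{n-1}\sum_{g\in r}a_g(1-p_g)-\frac1{1-\eta}\sum_{g\notin r}a_gp_g ,$$

with $a$ and $p$ taken before mixing. Both sums are at most $a(r)$, and their difference is $a(r)-J>\varepsilon a(r)/2$. For $\eta\le\varepsilon/(8n)$ the derivative is thus at least $(\varepsilon/2-(n+1)\eta)\,a(r)\ge\varepsilon a(r)/4$.

Take $\eta=\varepsilon/(8n)$. Since $a(r)\ge J\ge\Psi/h_n$, this multiplies $\Psi$ by at least $1+\varepsilon^2/(32nh_n)$. In total $\Psi$ can grow by a factor of at most $2n$, which allows at most $64nh_n\ln(2n)/\varepsilon^2$ such steps. ∎

**Proof of Theorem 2.** For (a), admit $n$ independent samples from $\nu$ in each generation. Their expected gain is $J$. Let $\Gamma=\mathrm{OPT}-F(L)$ at the start of a generation. An optimal library $L^*$ meets a set $S$ of at least $\Gamma$ missed goals. Stationarity and Equation 2 give

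$$\frac{KJ}{1-\varepsilon}\ge\sum_{r\in L^*}a(r)\ge\sum_{g\in S}n(1-p_g)^n\ge n(\Gamma-J).$$

With $\kappa=(1-\varepsilon)n/K$, the expected new gap $\Gamma-J$ is at most $\Gamma/(1+\kappa)$. Iterating proves (a).

For (b), run Lemma 5 in parallel for all prompts of a generation. This turns the method into one with $O(nT\ln^2(2n)/\varepsilon^2)$ generations of at most $P$ weighted prompts. Proposition 2(b) supplies a hard family and an $(\varepsilon/2)$-accurate writer for it. Composed with the simulation, that writer is an $\varepsilon$-stationary writer for the original method, and the bound follows.

For (c), the impossibility is trivial when $nT\ge N$ or $N<9$. Otherwise it is (b) at $K=\lceil\sqrt{nTN}\rceil$. For the matching method, run (a) with groups of $n'=\min\{n,K\}$ for $T'=\min\{T,\lfloor K/n'\rfloor\}$ generations. Then $\min\{nT,K/2\}\le n'T'\le K$, and Bernoulli's inequality gives a guarantee of at least $n'T'/(4K)$.

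In parallel, issue the $N$ single-goal prompts. A stationary answer to one of them has a rule meeting its goal in its support whenever such a rule exists. These rules give a second library of value at least $\min\{K,\mathrm{OPT}\}\ge(K/N)\,\mathrm{OPT}$. The better of the two libraries guarantees at least $\min\{1/8,\frac12\sqrt{nT/N}\}$. ∎
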